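\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\p}{\mathbf{p}}
\newcommand{\js}{{j^\star}}
\newcommand{\indic}[1]{\mathbf{1}\left\{#1\right\}}

\newtheoremstyle{break}{}{}{\itshape}{}{\bfseries}{.}{\newline}{}
\theoremstyle{break}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Composing exposure:\\ From marginal to joint anonymity with a single sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exposure of a database is the fraction of its users who fail to be
$k$-anonymous. A curator who sees only the histogram of each column can
control this fraction through the composition theorem of Bravo-Hermsdorff,
Busa-Fekete, Gunderson, Mu\~noz Medina, and Syed. The existing proof combines
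conditional probabilities, a concave majorant, a log-sum inequality, and an
induction on the columns. This paper replaces all four with one pointwise
inequality, summed over the possible rows. The argument also gives more: the
slack in the theorem improves from a sum to a product, and only one marginal
exposure is needed. We obtain the companion rule for unknown support sizes in
the same way, and show that the product cannot be reduced.
\end{abstract}

\section{Anonymity from histograms (Background)}

A table is $k$-anonymous when each of its rows occurs at least $k$ times
\citep{sweeney}. Checking this directly requires seeing the rows, which are
the very thing one hopes to protect. \citet{bbgms} therefore study a curator
who sees each column separately, and who settles for certifying that
\emph{most} users are $k$-anonymous.

\subsection{A quick summary of the composition rules}

Their central question is how much the marginal distributions reveal about the
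fraction of exposed users. Their main answer is a composition theorem for
columns with known support sizes (their Theorem~2), accompanied by a rule that
needs no support sizes (their Theorem~3).

The two are proved by different methods. For the first (their Appendix~A), one
conditions one column on another, bounds the resulting threshold function by a
specially designed concave function, removes the conditioning with a log-sum
inequality derived from Jensen's inequality, and inducts on the number of
columns. We know of no other proof in the literature. For the second (their
Appendix~B), one sets aside all users who have a rare value in some column,
and counts the joint values that remain.

\subsection{A quick summary of the ideas we borrow}

That second proof is the closest precedent for ours, and the step of setting
aside rare values is taken from it. Its counting step is also familiar from
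source coding (\citealp[Lemma~1.3.2]{han}; see
\citealp[Proposition~3.2]{tan}).

In place of counting, we use the fact that the outcomes with
$\p(v)\le c\,\mathbf{q}(v)$ have total $\p$-probability at most $c$, for any
two distributions $\p$ and $\mathbf{q}$. This is known as the
no-hypercompression inequality \citep{barron,grunwald}. It is proved by summing
over $v$, and we carry out that sum ourselves, so no cited result is needed in
the proofs.

\section{Why one column is enough (Motivation)}

Consider two columns with thresholds $t_1$ and $t_2$, and a group of users who
share a value of frequency at least $t_1$ in the first column. The second
column, with set of values $V_2$, cuts this group into at most $|V_2|$ pieces.
A piece of frequency below $t_1t_2$ holds less than a fraction $t_2$ of the
group, so all such pieces together hold at most a fraction $t_2|V_2|$ of it.

The distribution of the second column played no role here. The concave majorant
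and the log-sum inequality of the original proof serve to bring that
distribution into the bound, and so both can be dropped. Nor did it matter that
the pieces were cut by just one further column, and so the induction can be
dropped as well.

\section{The short version (What we did)}

We prove the composition theorem for known support sizes at full strength, in a
few lines and without lemmas. Appendix~\ref{app:main} is the entire proof. The
same step yields one inequality that contains both composition rules
(Theorem~\ref{thm:product}), and an explicit database shows that its slack is
optimal (Theorem~\ref{thm:tight}). The separate results of \citet{bbgms} on
estimation from samples are outside our scope.

\section{Setting and notation}

We keep the notation of \citet{bbgms}. A database is an $n\times d$ matrix $M$,
with one row per user and one column per feature. Let $V_j$ be the set of values
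appearing in column $j$, and let $\p_j(a)$ be the fraction of users with value
$a$ in that column. For a nonempty set of columns $J\subseteq[d]$, let
$V_J=\prod_{j\in J}V_j$, and let $\p_J(v)$ be the fraction of users whose entries
in those columns are $v=(v_j)_{j\in J}\in V_J$.

\begin{definition}[\textbf{Exposure}]
At a threshold $t\in[0,1]$, the \emph{exposure} of the columns $J$ is
\[
Q_J(t)=\sum_{v\in V_J}\p_J(v)\,\indic{\p_J(v)<t}.
\]
For a single column we write $Q_j=Q_{\{j\}}$.
\end{definition}

Thus $Q_J(k/n)$ is the fraction of users who are not $k$-anonymous when the
columns $J$ are released.

\section{Bounding the joint exposure}

\subsection{Composition theorems (from a sum to a product)}

We first state the two rules of \citet{bbgms}, under their original numbers.
Throughout this subsection, the database, the nonempty set $J\subseteq[d]$, and
the thresholds $t_j\in[0,1]$ for $j\in J$ are arbitrary.

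\begin{theorem}[\textbf{Known support sizes}]
\label{thm:main}
Every $\js\in J$ satisfies
\[
Q_J\Big(\prod_{j\in J}t_j\Big)\le
\sum_{j\in J}Q_j(t_j)+\sum_{j\in J\setminus\{\js\}}t_j|V_j|.
\]
\end{theorem}

The last sum is called the \emph{slack}. A curator who is willing to lower the
joint threshold can choose the slack freely.

\begin{theorem}[\textbf{Arbitrary support sizes}]
\label{thm:general}
Every $c\in(0,1)$ satisfies
\[
Q_J\Big(c\prod_{j\in J}t_j\Big)\le\sum_{j\in J}Q_j(t_j)+c.
\]
\end{theorem}

Theorem~\ref{thm:main} charges each column other than $\js$ twice, once for its
exposure and once for its support size. Our argument shows that one charge is
enough, and that the curator may choose which, column by column.

\begin{theorem}[\textbf{The slack is a product}]
\label{thm:product}
Every $S\subseteq J$ and $c\in(0,1]$ satisfy
\[
Q_J\Big(c\prod_{j\in J}t_j\Big)\le
\sum_{j\in S}Q_j(t_j)+c\prod_{j\in J\setminus S}t_j|V_j|,
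\]
where an empty product equals $1$.
\end{theorem}

The joint exposure can come arbitrarily close to this slack even when no single
column exposes anyone.

\begin{theorem}[\textbf{The product cannot be reduced}]
\label{thm:tight}
Let $J=[d]$ with $d\ge2$, let $c,x_1,\dots,x_d\in(0,1]$, and let
$\varepsilon>0$. There are a database and thresholds with $t_j|V_j|=x_j$ and
$Q_j(t_j)=0$ for all $j\in J$, for which
\[
Q_J\Big(c\prod_{j\in J}t_j\Big)>c\prod_{j\in J}x_j-\varepsilon.
\]
\end{theorem}

Taking $x_j=1$ for $j\in S$ matches the bound of Theorem~\ref{thm:product} to
within $\varepsilon$, for any $S$. For small $\varepsilon$ we also get
$Q_J(c\prod_jt_j)>\sum_jQ_j(t_j)$. This recovers the necessity of slack
\citep[Theorem~4]{bbgms}, now with a strict inequality and without requiring
$1/c$ to be an integer.

\subsection{Application to census data}

The census example of \citet{bbgms} has $32561$ users and four columns, with
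support sizes $2$, $2$, $5$, and $9$. For $10$-anonymity, the thresholds must
multiply to $\tau=10/32561$. However they and $\js$ are chosen, the three slack
terms of Theorem~\ref{thm:main} have product at least $20\tau$. By the AM--GM
inequality, their sum is at least $3(20\tau)^{1/3}>54\%$. In contrast, even the
most basic case of Theorem~\ref{thm:product} ($S=\varnothing$, $c=1$) bounds the
exposure by $180\tau<5.6\%$.

\section{Extensions}

\subsection{Population distributions}

The proofs of Theorems~\ref{thm:main}--\ref{thm:product} never use that the
frequencies are multiples of $1/n$. They hold for any distribution on a finite
product set, such as a population from which the users are sampled.

\subsection{Groups of columns}

A curator who learns the joint histograms of disjoint groups of columns may
treat each group as one column. The support size of a group is then the number
of combinations that actually occur, which can be far smaller than the product
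of its columns' support sizes.

\section{Coda}

A column may have few values, or it may have few users with rare values. Either
property limits how finely it can divide the population. The two composition
rules come from two choices of which property to use for each column, and every
other choice is equally valid.

\appendix

\section{Known support sizes (Theorem~\ref{thm:main})}
\label{app:main}

\begin{proof}
Let $\tau=\prod_{j\in J}t_j$ and $K=J\setminus\{\js\}$. We may assume
$K\ne\varnothing$, since otherwise the two sides are equal.

The values $v\in V_J$ with $\p_\js(v_\js)<t_\js$ have total mass
$Q_\js(t_\js)$. Every other $v$ counted by $Q_J(\tau)$ satisfies
$\p_J(v)<\tau\le\p_\js(v_\js)\prod_{j\in K}t_j$. Hence
\[
Q_J(\tau)\;\le\;Q_\js(t_\js)+\sum_{v\in V_J}\p_\js(v_\js)\prod_{j\in K}t_j
\;=\;Q_\js(t_\js)+\prod_{j\in K}t_j|V_j|,
\]
because $\p_\js$ sums to $1$ and each other coordinate $v_j$ takes $|V_j|$
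values.

If $t_j|V_j|\le1$ for all $j\in K$, the last product is at most any one of its
factors, and so at most $\sum_{j\in K}t_j|V_j|$. Otherwise, that sum already
exceeds $1\ge Q_J(\tau)$.
\end{proof}

\section{The product rule (Theorems~\ref{thm:general} and~\ref{thm:product})}

\begin{proof}
Let $\tau=c\prod_{j\in J}t_j$. By a union bound, the values $v\in V_J$ with
$\p_j(v_j)<t_j$ for some $j\in S$ have total mass at most
$\sum_{j\in S}Q_j(t_j)$. Every other $v$ counted by $Q_J(\tau)$ satisfies
\[
\p_J(v)<\tau\le c\prod_{j\in S}\p_j(v_j)\prod_{j\in J\setminus S}t_j.
\]
The right-hand side is nonnegative on all of $V_J$, and its sum over $V_J$ is
$c\prod_{j\in J\setminus S}t_j|V_j|$. This proves Theorem~\ref{thm:product},
and Theorem~\ref{thm:general} is the case $S=J$.
\end{proof}

\section{Tightness of the product rule (Theorem~\ref{thm:tight})}

\begin{proof}
Let $x=c\prod_jx_j\in(0,1]$. For an integer $s\ge2$, let $n$ be the least
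multiple of $s$ strictly greater than $s^d/x$. Assign one user to each of the
$s^d$ rows in $[s]^d$, and divide the remaining $n-s^d$ users equally among the
$s$ constant rows $(a,\dots,a)$.

Each column is uniform on $[s]$, so $t_j=x_j/s$ gives $t_j|V_j|=x_j$ and
$Q_j(t_j)=0$. Each of the $s^d-s$ nonconstant rows has frequency
$1/n<x/s^d=c\prod_jt_j$. Therefore
\[
Q_J\Big(c\prod_{j\in J}t_j\Big)\ge\frac{s^d-s}{n}\ge\frac{s^d-s}{s^d/x+s}.
\]
Since $d\ge2$, the last expression tends to $x$ as $s\to\infty$, and so exceeds
$x-\varepsilon$ for large $s$.
\end{proof}

\end{document}
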